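\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\xin}{x^{\rm in}}
\newcommand{\tx}{\tilde x}
\newcommand{\ty}{\tilde y}
\newcommand{\tw}{\tilde\omega}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\minimize}{minimize}

\title{Optimal constraint evaluation complexity for nonsmooth nonconvex
optimization with nonlinear coupling constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how many evaluations of individual
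constraints a randomized algorithm needs to find an $\eps$-stationary point of a
nonsmooth nonconvex problem with $q$ nonlinear coupling constraints. The
constraints are assumed smooth in mean square. If the last block of the objective
is Lipschitz continuous, the answer is $\Theta(\sqrt q\,\eps^{-2}+q\,\eps^{-5/3})$.
For general equality constraints, with a feasible initial point and no constraint
qualification, it is $\Theta(\sqrt q\,\eps^{-3}+q\,\eps^{-2})$. Methods that
evaluate every constraint at every iteration give $q\,\eps^{-2}$ and
$q\,\eps^{-3}$. The upper bounds are attained by a randomized Lagrangian
majorization minimization method that needs no convexity and no bound on the
Jacobian. The lower bounds hold for all randomized algorithms, even when the
objective is convex.
\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{P1}
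\minimize_{x\in\R^n,\;y\in\R^q}\ g(x)+h(y)\quad\text{s.t.}\quad\phi(x)-y=0,
\end{equation}
in which $x=(x_1,\dots,x_m)$, $g(x)=\sum_{j=1}^m g_j(x_j)$, and the blocks are tied
together by a nonlinear mapping $\phi=(\phi_1,\dots,\phi_q)$. We have in mind the
situation where $g$ and $h$ are known, $q$ is large, and each $\phi_i$ is costly to
evaluate. Let $F=g+h\circ\phi$ and let $\xin\in\operatorname{dom}g$ be an initial
point.

\begin{assumption}\label{as1}
(A1) Each $g_j$ is proper and lower semicontinuous.

(A2) $h:\R^q\to\R$ is $G$-Lipschitz continuous.

(A3) $\phi$ is differentiable and
$\sum_{i=1}^q\|\nabla\phi_i(x)-\nabla\phi_i(x')\|^2\le L^2\|x-x'\|^2$ for all $x,x'$.

(A4) $F(\xin)-\inf F\le\Delta$.
\end{assumption}

Both $g$ and $h$ may be nonconvex and nonsmooth, and $h$ need not be separable.
Condition (A3) is the usual mean-square smoothness of the functions
$\sqrt q\,\phi_i$. We also treat the problem without a last block,
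\begin{equation}\label{P2}
\minimize_{x\in\R^n}\ g(x)\quad\text{s.t.}\quad\phi(x)=0,
\end{equation}
for which we impose no constraint qualification.

\begin{assumption}\label{as2}
(A1) and (A3) hold, $\phi(\xin)=0$, and $g(\xin)-\inf g\le\Delta$.
\end{assumption}

By adding blocks, \eqref{P2} covers inequality constraints, as well as constraints
$\phi(x)+\mathcal By=0$ with an arbitrary linear map $\mathcal B$.

Following the Lagrangian methods of \cite{BST,CHT}, Hien and Papadimitriou
\cite{HP} proposed a multiblock ADMM with majorization minimization steps. For
smooth $h$ and bounded iterates, it reaches an $\eps$-stationary point in
$O(\eps^{-2})$ iterations. They ask for a randomized version for
Problem~\eqref{P1}. Their method evaluates all $q$ constraints in each iteration.
So does the dual descent ADMM \cite{SS}, which solves \eqref{P2} in $O(\eps^{-4})$
iterations, and in fewer under regularity conditions. So does the prox-linear
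method \cite{CGT,DP}, which for convex $g$ and $h$ uses $O(qGL\Delta\eps^{-2})$
evaluations for \eqref{P1} and, through a penalty, $O(q\eps^{-3})$ for \eqref{P2}.

When $h$ is smooth and separable, $F$ is a regularized finite sum and variance
reduction replaces $q$ by $\sqrt q$ \cite{SPIDER,PAGE}. That factor is optimal for
finite sums \cite{SPIDER,PTJ}, and deterministic methods cannot achieve it
\cite{EKZ}. For other $h$, the multiplier depends on all constraint values at once,
possibly discontinuously, and a sample of constraints does not determine it. The
variance reduced prox-linear methods of \cite{TPN,WG,ZX} allow a nonsmooth convex
$h$ applied to an average of mappings, with bounds such as $q+q^{4/5}\eps^{-2}$.
However, the representation $\phi=\frac1q\sum_iq\phi_ie_i$ multiplies the smoothness
constant by $\sqrt q$, which cancels the gain. The bound of order $\eps^{-2}$ for
the block sampling estimator of \cite{MSVR} is linear in $q$. We know of no
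published bound that improves on $q\eps^{-2}$ as $\eps\to0$ under
Assumption~\ref{as1}.

Here we determine the gain that randomization can bring. Let $\eps$ be the
tolerance on the gradient of the Lagrangian and $\delta$ the tolerance on the
constraints, and put
\begin{equation}\label{Ntheta}
N=\frac{GL\Delta}{\eps^2},\qquad\theta=\frac{G^2L\delta}{\eps^2},\qquad
N_0=\frac{L\Delta^2}{\eps^2\delta}.
\end{equation}
Theorems~\ref{th:upper1}, \ref{th:upper2} and \ref{th:lower} give the following
numbers of evaluations, for $q\ge2$, $1\le\theta\le cN$ and $N_0\ge1/c$, where $c>0$
is an absolute constant.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}\hline
&prox-linear&optimal randomized&the case $\delta=\eps$\\\hline
Problem \eqref{P1}&$O(qN)$&$\Theta(\sqrt q\,N+qN\theta^{-1/3})$
&$\Theta(\sqrt q\,\eps^{-2}+q\,\eps^{-5/3})$\\\hline
Problem \eqref{P2}&$O(qN_0)$&$\Theta(\sqrt q\,N_0+qN_0^{2/3})$
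&$\Theta(\sqrt q\,\eps^{-3}+q\,\eps^{-2})$\\\hline
\end{tabular}
\end{center}
Thus sampling saves a factor of order $\min\{\sqrt q,\theta^{1/3}\}$ in
Problem~\eqref{P1}. For $\delta=\eps\to0$ this is the full saving known for smooth
finite sums. For $\delta$ of order $\eps^2$ there is no saving.

Our method keeps the surrogate-based block updates of \cite{HP}, but it recomputes
the multiplier from a proximal step in place of dual ascent. Linearizing the
constraints while keeping their curvature in a Lagrangian term goes back to
Robinson \cite{Rob}; see also \cite{FS}. We combine this with the recursive
estimator of \cite{SARAH}, independent importance sampling \cite{HR}, and stages of
geometric length \cite{SCSG}. The lower bounds use hidden chains
\cite{CDHS} whose links are discovered at random \cite{ACD}. The new ingredients
are a quartic majorization (Lemma~\ref{lem:surrogate}) and a constrained chain that
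stays nonstationary for every admissible multiplier (Proposition~\ref{prop:chain}).

Section~\ref{sec:prelim} fixes the model and builds the surrogate.
Section~\ref{sec:method} analyzes the method, and Section~\ref{sec:lower} proves the
lower bounds. Two technical proofs are in the appendix.

\medskip\noindent\textbf{Notation.}
We write $[q]=\{1,\dots,q\}$ and
$\nabla\phi(x)=[\nabla\phi_1(x)\dots\nabla\phi_q(x)]\in\R^{n\times q}$. Norms are
Euclidean or spectral, $\partial$ is the limiting subdifferential \cite{RW}, and
$\prox_g(z)=\arg\min_x\{g(x)+\frac12\|x-z\|^2\}$. We put $\rho=GL$. In the theorems,
$O(\cdot)$ hides absolute constants only.

\section{Preliminaries}\label{sec:prelim}

\subsection{Oracle and $(\eps,\delta)$-stationary point}

An algorithm is given $g$, $h$, $\xin$ and the constants in the assumptions. It
learns about $\phi$ through \emph{queries}: a query is a pair
$(i,x)\in[q]\times\R^n$, and its answer is $(\phi_i(x),\nabla\phi_i(x))$. Queries
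may be adaptive and random, and other computation is not counted. The complexity of
a class of problems is the least number of queries that suffices to find the
following kind of point with probability at least $1/2$, in every dimension $n$.

\begin{definition}\label{def:stat}
A triple $(x,y,\omega)$ is an \emph{$(\eps,\delta)$-stationary point} of \eqref{P1} if
\[
\dist\big(0,\partial g(x)+\nabla\phi(x)\omega\big)\le\eps,\qquad
\omega\in\partial h(y),\qquad\|\phi(x)-y\|\le\delta.
\]
For \eqref{P2} we take $y=0$ and allow any $\omega\in\R^q$.
\end{definition}

This is the notion of \cite[Definition 1]{HP}, with two separate tolerances and
with zero residual in the block $y$.

\subsection{A Lagrangian surrogate function}

Let Assumption~\ref{as1} hold. For $\beta>0$ define
\[
h_\beta(z)=\min_y\Big\{h(y)+\frac\beta2\|z-y\|^2\Big\},\qquad
P(x)=g(x)+h_\beta(\phi(x)).
\]
The function $h_\beta$ is $G$-Lipschitz and satisfies
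$h-G^2/(2\beta)\le h_\beta\le h$. Therefore
\begin{equation}\label{gap}
P(\xin)-\inf P\le\Delta+G^2/(2\beta).
\end{equation}
Given a base point $\tx\in\operatorname{dom}g$, let
\begin{equation}\label{base}
J=\nabla\phi(\tx),\qquad\ty\in\prox_{h/\beta}(\phi(\tx)),\qquad
\tw=\beta(\phi(\tx)-\ty).
\end{equation}
Since $\tw\in\partial h(\ty)$, we have $\|\tw\|\le G$. Set
$a(x,y)=J^\top(x-\tx)-(y-\ty)$ and $r(x)=\phi(x)-\phi(\tx)-J^\top(x-\tx)$. Then
\begin{equation}\label{split}
\phi(x)-y=\tw/\beta+a(x,y)+r(x),\qquad\|r(x)\|\le\tfrac L2\|x-\tx\|^2,\qquad
\|\nabla r(x)\|\le L\|x-\tx\|.
\end{equation}
Let $H(t)=\beta t^2$ for $0\le t\le G/\beta$ and $H(t)=2Gt-G^2/\beta$ for
$t\ge G/\beta$. Our surrogate is
\begin{equation}\label{U}
U(x,y)=g(x)+h(y)+\langle\tw,\phi(x)-y\rangle+2\beta\|a(x,y)\|^2+\psi(x)
-\frac{\|\tw\|^2}{2\beta},
\end{equation}
where $\psi(x)=2H(\frac L2\|x-\tx\|^2)$. This regularizer is quartic near $\tx$ and
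quadratic far from it. Its gradient
\begin{equation}\label{dpsi}
\nabla\psi(x)=4L\min\big\{\tfrac{\beta L}2\|x-\tx\|^2,\,G\big\}(x-\tx)
\end{equation}
is $12\rho$-Lipschitz continuous. Once $\phi(\tx)$ and $J$ are known, the only
unknown part of $U$ is the finite sum $\sum_i\tw_i\phi_i(x)$, whose weights are fixed.

\begin{lemma}\label{lem:surrogate}
We have $U(\tx,\ty)=P(\tx)$, and
$P(x)+\beta\|a(x,y)\|^2+\frac12\psi(x)\le U(x,y)$ for all $x,y$.
\end{lemma}

\begin{proof}
The equality follows from \eqref{base}. Write $a=a(x,y)$ and $r=r(x)=r_1+r_2$, where
$r_1$ is the projection of $r$ onto the ball of radius $G/\beta$. Then
$\beta\|r_1\|^2+2G\|r_2\|=H(\|r\|)\le\frac12\psi(x)$. By the Lipschitz continuity of
$h_\beta$ and by \eqref{split},
\begin{align*}
h_\beta(\phi(x))&\le h_\beta(\phi(x)-r_2)+G\|r_2\|
\le h(y)+\frac\beta2\|\tw/\beta+a+r_1\|^2+G\|r_2\|\\
&\le h(y)+\frac{\|\tw\|^2}{2\beta}+\langle\tw,a+r\rangle+\beta\|a\|^2
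+\beta\|r_1\|^2+2G\|r_2\|.
\end{align*}
It remains to substitute
$\langle\tw,a+r\rangle=\langle\tw,\phi(x)-y\rangle-\|\tw\|^2/\beta$.
\end{proof}

\section{A randomized Lagrangian method for solving Problem~\eqref{P1}}
\label{sec:method}

Algorithm~\ref{alg} works in stages. Each stage decreases one surrogate \eqref{U} by
alternating between $y$ and $x$, and it samples each constraint with a probability
determined by its multiplier.

\begin{algorithm}[ht]
\caption{Randomized Lagrangian majorization minimization for Problem~\eqref{P1}}
\label{alg}
\begin{algorithmic}
\STATE Set $\beta=3G/\delta$ and $x^+=\xin$. Query all constraints at $x^+$.
\REPEAT
\STATE Set $\tx=x^0=x^+$ and $v^0=0$. Compute $J,\ty,\tw$ from \eqref{base}, and
\[
\gamma=8\beta\|J\|^2+26\rho,\qquad p=\frac{8\rho}{\gamma\sqrt q},\qquad
\pi_i=\min\Big\{1,\frac{pq\,\tw_i^2}{2G^2}\Big\}.
\]
\STATE Draw $\tau\in\{0,1,2,\dots\}$ with $\mathbb P(\tau=k)=p(1-p)^k$.
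\FOR{$k=0,\dots,\tau$}
\STATE Choose $y^k\in\prox_{h/(4\beta)}\big(\ty+J^\top(x^k-\tx)+\tw/(4\beta)\big)$
and set $\omega^k=\tw+4\beta a(x^k,y^k)$.
\STATE Set $d^k=J\omega^k+v^k+\nabla\psi(x^k)$ and choose
$x^{k+1}\in\prox_{g/\gamma}(x^k-d^k/\gamma)$.
\STATE If $k<\tau$, put each $i$ in $I_k$ independently with probability $\pi_i$, and set
\[
v^{k+1}=v^k+\sum_{i\in I_k}\frac{\tw_i}{\pi_i}
\big(\nabla\phi_i(x^{k+1})-\nabla\phi_i(x^k)\big).
\]
\ENDFOR
\STATE Set $(x^+,y^+,\omega^+)=(x^{\tau+1},y^\tau,\omega^\tau)$ and
$\chi=-d^\tau-\gamma(x^{\tau+1}-x^\tau)$.
\STATE Query all constraints at $x^+$.
\UNTIL{$\|\chi+\nabla\phi(x^+)\omega^+\|\le\eps$ and $\|\phi(x^+)-y^+\|\le\delta$.}
\end{algorithmic}
\end{algorithm}

\emph{Update of block $y$.} The point $y^k$ minimizes $U(x^k,\cdot)$, and the
optimality condition reads $\omega^k\in\partial h(y^k)$.

\emph{Update of the blocks $x_j$.} The proximal step splits into one problem for
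each $g_j$. It has a solution because $\gamma>\rho$ and
$g(x)\ge\inf F-h(\phi(x))\ge-C(1+\|x\|)-\frac\rho2\|x\|^2$ for some $C$. Its
optimality condition gives $\chi\in\partial g(x^+)$.

Hence the stopping test certifies $(\eps,\delta)$-stationarity. Ties in the proximal
steps are broken by a fixed rule.

\subsection{Sufficient decrease in one stage}

In this subsection we condition on the base point. We regard the inner iterates as
defined for all $k\ge0$, independently of $\tau$. Denote
\[
s^k=x^{k+1}-x^k,\qquad e^k=v^k-\nabla r(x^k)\tw,\qquad
W=\sum_{k=0}^\tau\|s^k\|^2,\qquad X=\tfrac32\gamma\|s^\tau\|+\|e^\tau\|.
\]

\begin{proposition}\label{prop:decrease}
We have $\E[P(x^+)+Z]\le P(\tx)$, where
\[
Z=\frac\gamma{32}W+\beta\|a(x^+,y^+)\|^2+\frac12\psi(x^+)+\frac{\sqrt q}{768\rho}X^2.
\]
\end{proposition}

\begin{proof}
The smooth part of $U(\cdot,y^k)$ has gradient $d^k-e^k$ at $x^k$. Its gradient is
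Lipschitz with constant $4\beta\|J\|^2+13\rho=\gamma/2$. The definition of $x^{k+1}$
gives $g(x^{k+1})+\langle d^k,s^k\rangle+\frac\gamma2\|s^k\|^2\le g(x^k)$. Hence
\[
U(x^{k+1},y^k)-U(x^k,y^k)\le-\frac\gamma4\|s^k\|^2-\langle e^k,s^k\rangle
\le-\frac\gamma8\|s^k\|^2+\frac2\gamma\|e^k\|^2.
\]
The updates of $y$ do not increase $U$, and $U(x^0,y^0)\le U(\tx,\ty)=P(\tx)$. Thus
\begin{equation}\label{path}
U(x^{\tau+1},y^\tau)+\frac\gamma8W\le P(\tx)+\frac2\gamma\sum_{k=0}^\tau\|e^k\|^2.
\end{equation}
The sequence $(e^k)$ is a martingale with $e^0=0$. By (A3), the conditional variance
of $e^{k+1}-e^k$ is
\[
\sum_{i:\,0<\pi_i<1}\Big(\frac1{\pi_i}-1\Big)\tw_i^2
\|\nabla\phi_i(x^{k+1})-\nabla\phi_i(x^k)\|^2\le\frac{2\rho^2}{pq}\|s^k\|^2.
\]
Since $\mathbb P(\tau\ge k)=(1-p)^k$, it follows that
\begin{equation}\label{var}
\E\sum_{k=0}^\tau\|e^k\|^2
\le\frac{2\rho^2}{pq}\sum_{j\ge0}\E\|s^j\|^2\sum_{k>j}(1-p)^k
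\le\frac{2\rho^2}{p^2q}\E W=\frac{\gamma^2}{32}\E W.
\end{equation}
Both \eqref{path} and \eqref{var} also hold with $\min\{\tau,K\}$ in place of $\tau$,
in which case all terms are finite. As $U\ge\inf P$, letting $K\to\infty$ shows that
$\E W<\infty$. Therefore
\begin{equation}\label{EU}
\E\,U(x^+,y^+)+\frac\gamma{16}\E W\le P(\tx).
\end{equation}
Next, $\mathbb P(\tau=k)=p\,\mathbb P(\tau\ge k)$ gives $\E\|s^\tau\|^2=p\,\E W$ and
$\E\|e^\tau\|^2\le p\gamma^2\E W/32$. Using
$X^2\le\frac{81}{32}\gamma^2\|s^\tau\|^2+9\|e^\tau\|^2$, we get
$\E X^2\le3p\gamma^2\E W=24\rho\gamma\,\E W/\sqrt q$. So the last term of $Z$ has
expectation at most $\frac\gamma{32}\E W$. The claim follows from \eqref{EU} and
Lemma~\ref{lem:surrogate}.
\end{proof}

The next result shows that a stage with little decrease ends near stationarity.

\begin{proposition}\label{prop:residual}
If $Z\le D\le G^2/\beta$, then $\|\phi(x^+)-y^+\|\le\delta$ and
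\[
\|\chi+\nabla\phi(x^+)\omega^+\|
\le\Big(\frac{768\rho D}{\sqrt q}\Big)^{1/2}+23(\beta L^2)^{1/4}D^{3/4}.
\]
\end{proposition}

\begin{proof}
Let $\eta=\sqrt{D/\beta}\le G/\beta$ and $t=\frac L2\|x^+-\tx\|^2$. From
$H(t)\le D=H(\eta)$ we get $t\le\eta$. We also have $\|a(x^+,y^+)\|\le\eta$. So
\eqref{split} gives $\|\phi(x^+)-y^+\|\le G/\beta+2\eta\le\delta$.

Next, $\|J^\top s^\tau\|^2\le\gamma W/(8\beta)\le4\eta^2$. Thus
$\|a(x^\tau,y^\tau)\|\le3\eta$ and $\|\omega^+-\tw\|\le12\beta\eta$. By the
definitions of $\chi$ and $d^\tau$,
\begin{align*}
\chi+\nabla\phi(x^+)\omega^+={}&\Big[-\gamma s^\tau-e^\tau
+\big(\nabla r(x^+)-\nabla r(x^\tau)\big)\tw+\nabla\psi(x^+)-\nabla\psi(x^\tau)\Big]\\
&+\nabla r(x^+)(\omega^+-\tw)-\nabla\psi(x^+).
\end{align*}
The bracket has norm at most $(\gamma+13\rho)\|s^\tau\|+\|e^\tau\|\le X$, and
$X^2\le768\rho D/\sqrt q$. By \eqref{split} and \eqref{dpsi}, the last two terms
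together have norm at most
\[
16\beta\eta L\|x^+-\tx\|\le16\beta\eta\sqrt{2L\eta}\le23(\beta L^2)^{1/4}D^{3/4}.
\qedhere
\]
\end{proof}

\subsection{Evaluation complexity}

Recall $N$, $\theta$ and $N_0$ from \eqref{Ntheta}. The range $1\le\theta\le N$ is the
same as $\eps^2/(G^2L)\le\delta\le\Delta/G$.

\begin{theorem}\label{th:upper1}
Suppose Assumption~\ref{as1} holds and $1\le\theta\le N$. Then Algorithm~\ref{alg}
stops almost surely at an $(\eps,\delta)$-stationary point of \eqref{P1}, and its
expected number of queries is
\[
O\big(\sqrt q\,N+qN\theta^{-1/3}\big)
=O\Big(\frac{\sqrt q\,GL\Delta}{\eps^2}
+\frac{q\,G^{1/3}L^{2/3}\Delta}{\eps^{4/3}\delta^{1/3}}\Big).
\]
\end{theorem}

\begin{proof}
Let $D=\eps^2\min\{\sqrt q,\theta^{1/3}\}/(3072\rho)$. Since
$G^2/\beta=\theta\eps^2/(3\rho)$ and $\theta\ge1$, we have $D\le G^2/\beta$. Since
$\beta L^2=3\rho^3/(\theta\eps^2)$, each term of the bound in
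Proposition~\ref{prop:residual} is at most $\eps/2$. Hence every stage that fails
the stopping test has $Z>D$.

Summing Proposition~\ref{prop:decrease} over the stages and using \eqref{gap}, the
expected total of the values $Z$ is at most $\Delta+G\delta/6\le2\Delta$. So the
expected number of stages is at most $1+2\Delta/D$. Given its base point, a stage
makes on average $q+2\,\E\tau\sum_i\pi_i\le2q$ queries. The total is at most
$3q+4q\Delta/D$, and $q\le qN\theta^{-1/3}$.
\end{proof}

\begin{theorem}\label{th:upper2}
Suppose Assumption~\ref{as2} holds and $N_0\ge1$. Run Algorithm~\ref{alg} with
$h=G\|\cdot\|$ and $G=4\Delta/\delta$, and repeat it from $\xin$ until the output
satisfies $\|\phi(x^+)\|\le\delta$. This gives an $(\eps,\delta)$-stationary point
of \eqref{P2} after $O(\sqrt q\,N_0+qN_0^{2/3})$ queries in expectation.
\end{theorem}

\begin{proof}
Assumption~\ref{as1} holds with $4\Delta$ in place of $\Delta$, and then
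$\theta=N=16N_0$. Theorem~\ref{th:upper1} bounds the cost of one run. By
Proposition~\ref{prop:decrease}, the values $P-\inf g$ at successive base points form
a nonnegative supermartingale that starts at a value at most $\Delta$. So the output
satisfies $P(x^+)-\inf g\le3\Delta$ with probability at least $2/3$. In that event
$G\|\phi(x^+)\|\le3\Delta+G\delta/6\le G\delta$. The expected number of runs is
therefore at most $3/2$.
\end{proof}

\begin{remark}
Theorem~\ref{th:upper1} applies to regular nonlinear programs through an exact
penalty. Consider $\min f_0(x)$ subject to $c(x)=0$, where $f_0$ is bounded below,
$\|\nabla f_0\|\le M$, and $\|\nabla c(x)\omega'\|\ge\sigma_0\|\omega'\|$ for all $x$
and $\omega'$. Take $\phi=(c,f_0)$, assumed to satisfy (A3), and
$h(y',y_q)=G_0\|y'\|+y_q$ with $G_0>(M+\eps)/\sigma_0$. At an
$(\eps,\delta)$-stationary point we have $\|\omega'\|<G_0$. Hence $y'=0$ and
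$\|c(x)\|\le\delta$, so the point is an approximate KKT point.
\end{remark}

\begin{remark}
The saving is in evaluations of $\phi$. The method stores $J$, and a stage has $1/p$
inner iterations on average. Each of them uses the two proximal mappings and
products with $J$ and $J^\top$. This work grows with $\|J\|$, whereas the bound on
the number of queries does not.
\end{remark}

\section{Lower complexity bounds}\label{sec:lower}

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ such that the following holds for all $q\ge2$.

(i) Let $1\le\theta\le cN$. For every randomized algorithm that makes at most
$c(\sqrt q\,N+qN\theta^{-1/3})$ queries, there is an instance of \eqref{P1}
satisfying Assumption~\ref{as1} on which it returns an $(\eps,\delta)$-stationary
point with probability at most $1/3$. In this instance $h$ is convex and $g$ is the
indicator function of a ball.

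(ii) Let $N_0\ge1/c$. The same conclusion holds for \eqref{P2} under
Assumption~\ref{as2}, with $c(\sqrt q\,N_0+qN_0^{2/3})$ queries and a convex
function $g$.
\end{theorem}

The plan is to hide each link of a chain in a random constraint, so that finding it
costs about $q$ queries. The obstacle is that a single link is far smaller than
$\delta$. An algorithm may ignore it, or give it an arbitrary multiplier. We
therefore let the objective reward violations of the links, up to a cap on their
total. Below the cap there is a descent direction tangent to all constraints, so no
multiplier can cancel it. Above the cap the violation exceeds the tolerance. In
Problem~\eqref{P1}, this forces a multiplier too large for the objective to balance.

The symbols introduced in this section are independent of those in
Section~\ref{sec:method}.

\subsection{A constrained chain}

For a closed set $I\subseteq\R$ let $b_I(t)=\max\{0,1-\dist(t,I)\}$. Define
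\[
\mu(t)=\int_0^tb_{[-2,2]},\quad\Psi(t)=\int_0^tb_{(-\infty,-2]\cup[2,3]},\quad
\Phi(t)=\int_t^\infty b_{[3,12]},\quad\Gamma(t)=\int_{-\infty}^tb_{[1,\infty)}.
\]
Then $|\mu|\le5/2$, $\Psi\le2$ and $0\le\Phi\le10$. The function $\Gamma$ equals $0$,
$t^2/2$ and $t-1/2$ on $(-\infty,0]$, $[0,1]$ and $[1,\infty)$ respectively, so
$(\Gamma')^2\le2\Gamma$. Fix a smooth nonincreasing function $\sigma$ equal to $1$ on
$(-\infty,2]$ and to $-1$ on $[3,\infty)$.

Let $T\ge2$ be an integer and let $\ell\in[1,T]$. The cap is
$K(z)=\int_0^zb_{[0,1]}(u/\ell)\,du$. It has slope $1$ on $[0,\ell]$ and is constant,
equal to $3\ell/2$, on $[2\ell,\infty)$. For $t\in\R^T$ put
\begin{align*}
c_k(t)&=\Gamma\big(t_k-\mu(t_{k+1})-7\big)\quad(1\le k<T),\qquad
\Lambda(t)=\sum_{k<T}\Gamma(t_k-11),\\
f(t)&=-\mu(t_1)-3\sum_{k\le T}\Psi(t_k)+\sum_{k<T}\Phi(t_k)\sigma(t_{k+1})-K(\Lambda(t)).
\end{align*}
If $t_k\le4$, then $c_k$ vanishes near $t$. If $t_k\ge11$, then the argument of
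$\Gamma$ in $c_k$ exceeds $1$, and $c_k\ge t_k-10\ge1+\Gamma(t_k-11)$. From this and
the bounds above,
\begin{equation}\label{facts}
\sum_kc_k\ge\Lambda,\qquad\sum_kc_k^2\ge4\Lambda,\qquad f(0)=10(T-1),\qquad f\ge-18T.
\end{equation}
For multipliers $w\in\R^{T-1}$ let $\zeta=\nabla f(t)+\sum_kw_k\nabla c_k(t)$. Write
$\lambda=K'(\Lambda(t))\in[0,1]$ and $\nu_k=w_k\Gamma'(t_k-\mu(t_{k+1})-7)$, with
$\nu_0=\nu_T=0$. Then
\begin{align}
\zeta_k&=\partial_kf+\nu_k-\mu'(t_k)\nu_{k-1},\label{zeta}\\
\partial_kf&=-\mathbf 1_{k=1}\,\mu'(t_1)-3\Psi'(t_k)+\Phi'(t_k)\sigma(t_{k+1})
+\Phi(t_{k-1})\sigma'(t_k)-\mathbf 1_{k<T}\,\lambda\Gamma'(t_k-11),\label{df}
\end{align}
where terms containing $t_0$ or $t_{T+1}$ are omitted. Only the third term of
\eqref{df} can be positive. It is at most $1$, and it vanishes for $t_k\le2$. Hence
\begin{equation}\label{signs}
\partial_kf\le1\ \text{always},\qquad\partial_kf\le0\ \text{if }|t_k|\le2,\qquad
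\partial_kf\le-2\ \text{if }t_k\in(-\infty,-2]\cup[2,3].
\end{equation}

\begin{proposition}\label{prop:chain}
Suppose $|t_T|<3$ and $\|\zeta\|\le1/20$.

(i) We have $\lambda\le\sqrt2/20$, and consequently $\Lambda(t)>\ell$.

(ii) If moreover $w\ge0$, then
$\big(\sum_{k:\,c_k(t)>0}w_k^2\big)^{1/2}\le\sqrt\ell/4$.
\end{proposition}

\begin{proof}
(i) If $|t_k|<3$ for all $k$, then $\nu=0$ and $\zeta_1=\partial_1f\le-1$, which is
impossible. So there is a last index $k$ with $|t_k|\ge3$, and $k<T$. Then
$\mu'(t_k)=0$ and $\nu_{k+1}=0$. With $\alpha=\mu'(t_{k+1})\in[0,1]$, the multipliers
cancel in \eqref{zeta}:
\[
\alpha\,\partial_kf+\partial_{k+1}f=\alpha\zeta_k+\zeta_{k+1}\ge-\sqrt2/20.
\]
If $|t_{k+1}|\ge2$, the left side is at most $-1$ by \eqref{signs}. Hence
$|t_{k+1}|<2$, so that $\alpha=\sigma(t_{k+1})=1$ and $\partial_{k+1}f\le0$. It
follows that
\[
3\Psi'(t_k)+|\Phi'(t_k)|+\lambda\Gamma'(t_k-11)\le-\partial_kf\le\sqrt2/20.
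\]
The first term excludes $t_k\le-3$, and the second excludes $3\le t_k\le12$. Thus
$t_k>12$, and the third term equals $\lambda$.

(ii) Now $\nu\ge0$. If $t_j\in(-\infty,-2]\cup[2,3]$, then $\nu_j=0$ and
$\zeta_j\le-2$. So every coordinate lies in $(-2,2)\cup(3,\infty)$. Let $c_k(t)>0$.
Then $t_k>4$ and
\[
\zeta_k=\Phi'(t_k)\sigma(t_{k+1})-\lambda\Gamma'(t_k-11)+\nu_k.
\]
Suppose first that $|t_{k+1}|<2$. Then $\zeta_{k+1}\le-\nu_k$, so
$\nu_k\le|\zeta_{k+1}|$. Also $\zeta_k+\zeta_{k+1}\le\Phi'(t_k)$, which forces
$t_k>12$. Suppose next that $t_{k+1}>3$. Then
$\zeta_k=|\Phi'(t_k)|-\lambda\Gamma'(t_k-11)+\nu_k$. This forces $t_k>11$ and gives
$\nu_k\le|\zeta_k|+\lambda\Gamma'(t_k-11)$. In both cases $t_k>11$, so
\[
0\le w_k=\nu_k\le|\zeta_k|+|\zeta_{k+1}|+\lambda\Gamma'(t_k-11).
\]
The norm in (ii) is therefore at most $2\|\zeta\|+\lambda\sqrt{2\Lambda}$. Since
$\lambda=0$ when $\Lambda\ge2\ell$, part (i) bounds this by
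$(2+2\sqrt{2\ell})/20\le\sqrt\ell/4$.
\end{proof}

\subsection{Hiding the chain among the constraints}

Put $B=2T+13$, $R_0=2B\sqrt T$ and $d=\lceil8R_0^2\log(24qT^2)\rceil$. We work in
$(\R^d)^T$. Let $u_k$ be a unit vector supported on the $k$th factor, with
independent uniform entries $\pm d^{-1/2}$ there. Let $i_1,\dots,i_{T-1}$ be uniform
in $[q-1]$. All these choices are independent.

Fix a smooth function $\xi:\R\to[0,1]$ equal to $1$ on $(-\infty,2]$ and to $0$ on
$[4,\infty)$. Define
\begin{equation}\label{instance}
t_k(x)=\xi(\|x\|^2/R_0^2)\,\langle u_k,x\rangle,\qquad
\hat\phi_i(x)=\sum_{k:\,i_k=i}c_k(t(x))\quad(i<q),\qquad\hat\phi_q(x)=f(t(x)).
\end{equation}

\begin{lemma}\label{lem:smooth}
Every realization of $\hat\phi$ satisfies (A3) with an absolute constant $L_*\ge1$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:smooth}.\end{proof}

\begin{lemma}\label{lem:hide}
An algorithm that makes at most $(q-1)(T-1)/16$ queries to $\hat\phi$ outputs a point
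$x$ with $|t_T(x)|\ge3$ with probability at most $1/3$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:hide}.\end{proof}

Let $g_0$ be the indicator function of $\{\|x\|\le R_0\}$. For $z\in\R^q$ write
$z'=(z_1,\dots,z_{q-1})$, and let $z'_+$ be its positive part. We use three problems,
each with its own tolerance $\hat\delta$.
\begin{itemize}
\item[(a)] Problem \eqref{P1} with $\hat g=g_0$ and
$\hat h(y)=y_q+\sqrt\ell\,\|y'_+\|$, and $\hat\delta=\sqrt\ell/2$.
\item[(b)] Problem \eqref{P1} with $\ell=1$, $\hat g=g_0$ and $\hat h(y)=\sum_iy_i$,
and any $\hat\delta$.
\item[(c)] Problem \eqref{P2} with $\ell=T$ and one more variable $s\in\R$. The
objective is $\hat g=g_0(x)+\max\{s,-20T\}$, the constraints are $\hat\phi'(x)=0$ and
$\hat\phi_q(x)-s=0$, and $\hat\delta=T/\sqrt{\min\{T,q\}}$.
\end{itemize}
The initial point is $x=0$. In (c) we add $s=10(T-1)$, which makes it feasible. By
\eqref{facts} the initial gap is at most $30T$ in each case. The objectives and the
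initial points do not depend on the random choices.

\begin{proposition}\label{prop:instances}
In each of (a), (b) and (c), every $(1/25,\hat\delta)$-stationary point satisfies
$|t_T(x)|\ge3$.
\end{proposition}

\begin{proof}
Suppose $|t_T|<3$, where $t=t(x)$. In (a) and (b) we have $\omega_q=1$ and
$\omega'\ge0$. In (c) we have $s\ge f(t)-\hat\delta\ge-19T$, so stationarity in $s$
gives $\omega_q\ge24/25$. Put $w_k=\omega_{i_k}/\omega_q$ and define $\zeta$ as above.
Near the ball we have $t_k(x)=\langle u_k,x\rangle$. Stationarity in $x$ therefore gives
\[
\Big\|\sum_k\zeta_ku_k+\alpha x\Big\|\le\frac1{24}
\]
for some $\alpha\ge0$, with $\alpha=0$ unless $\|x\|=R_0$.

We first remove the term $\alpha x$. If $t_k\le-B$, then $\zeta_k=-3$. If $t_k\ge B$,
then $k<T$ and $c_k\ge2T$. This is impossible in (c). In (a) and (b) it implies
$\lambda=0$ and $\zeta_k=w_k\ge0$. Thus $\zeta_kt_k\ge0$ whenever $|t_k|\ge B$, and so
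$\langle\zeta,t\rangle\ge-B\sqrt T\|\zeta\|=-R_0\|\zeta\|/2$. As the $u_k$ are
orthonormal,
\[
\frac1{24^2}\ge\|\zeta\|^2-\alpha R_0\|\zeta\|+\alpha^2R_0^2\ge\frac34\|\zeta\|^2.
\]
Hence $\|\zeta\|\le1/20$ and Proposition~\ref{prop:chain} applies. In particular
$\Lambda>\ell$. Let $z=\hat\phi'(x)\ge0$.

(a) By \eqref{facts}, $\|z\|^2\ge\sum_kc_k^2>4\ell$. The subgradient $\omega'$
satisfies $\|\omega'\|\le\sqrt\ell$ and
$\langle\omega',y'\rangle=\sqrt\ell\,\|y'_+\|$. Therefore
\[
\langle\omega',z\rangle\ge\sqrt\ell\,(\|z\|-2\hat\delta)\ge\sqrt\ell\,\|z\|/2.
\]
On the other hand, each $i$ with $z_i>0$ equals $i_k$ for some $k$ with $c_k>0$. So
Proposition~\ref{prop:chain}(ii) gives
$\langle\omega',z\rangle\le\sqrt\ell\,\|z\|/4$, a contradiction.

(b) Some $c_k$ is positive, and $w_k=1$. This contradicts
Proposition~\ref{prop:chain}(ii).

(c) The vector $z$ has at most $\min\{T,q\}$ nonzero entries, and their sum is at
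least $\Lambda>T$. Hence $\|z\|>\hat\delta$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

For $R>0$ put $V=25\eps R$ and $\kappa=LR^2/L_*$, and rescale:
\[
g(x)=V\hat g(x/R),\qquad\phi(x)=\kappa\hat\phi(x/R),\qquad h(y)=V\hat h(y/\kappa).
\]
In case (c), the variable $s$ and the last constraint are rescaled in the same way.
By Lemma~\ref{lem:smooth}, (A3) holds with constant $L$. The initial gap is at most
$30TV$. An $(\eps,\delta)$-stationary point $(x,y,\omega)$ corresponds to the
$(1/25,\delta/\kappa)$-stationary point $(x/R,y/\kappa,\kappa\omega/V)$ of the
unscaled problem.

Suppose $\delta/\kappa\le\hat\delta$. By Proposition~\ref{prop:instances} and
Lemma~\ref{lem:hide}, an algorithm with at most $qT/64\le(q-1)(T-1)/16$ queries
succeeds with probability at most $1/3$ on the random instance, and hence on some
realization of it. It remains to choose the parameters.

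(i) If $\theta^{2/3}\le q$, use (a) with $\ell=\theta^{2/3}$ and set
$\hat G=\sqrt{2\ell}$. Otherwise use (b) and set $\hat G=\sqrt q$. In both cases
$\hat h$ is $\hat G$-Lipschitz and $\hat G\le\sqrt2\min\{\sqrt q,\theta^{1/3}\}$. Take
\[
R=\frac{25L_*\hat G\eps}{GL},\qquad
T=\Big\lfloor\frac\Delta{30V}\Big\rfloor
=\Big\lfloor\frac N{18750\,L_*\hat G}\Big\rfloor.
\]
Then $h$ is Lipschitz with constant $V\hat G/\kappa=G$, and the gap is at most
$\Delta$. If $\theta\le cN$ with $c$ small, then $T\ge2\theta^{2/3}$, so $T\ge2$ and
$\ell\le T$. In case (a),
\[
\delta/\kappa=\frac\theta{625L_*\hat G^2}\le\frac{\sqrt\ell}2=\hat\delta.
\]
Finally, $qT$ is at least a constant multiple of
$qN/\min\{\sqrt q,\theta^{1/3}\}$, which proves (i).

(ii) Use (c). Let $c_1=1/(750^2L_*)$ and
\[
T=\big\lfloor\max\{c_1N_0/\sqrt q,\ (c_1N_0)^{2/3}\}\big\rfloor,\qquad
R=\frac\Delta{750\,\eps T}.
\]
Then $T\ge2$ if $N_0\ge1/c$ with $c$ small, and $30TV=\Delta$. Since
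$T\sqrt{\min\{T,q\}}\le c_1N_0$, we have
$\delta/\kappa=T^2/(c_1N_0)\le\hat\delta$. Finally, $qT$ is at least a constant
multiple of $\sqrt q\,N_0+qN_0^{2/3}$. \qed

\begin{remark}
Let $g$ and $h$ be convex, and let $x^+$ minimize
$g(z)+h(\phi(x)+\nabla\phi(x)^\top(z-x))+\frac\rho2\|z-x\|^2$ over $z$. The
prox-linear method stops when $\rho\|x^+-x\|\le\eps/2$. In that case $x^+$, together
with $y=\phi(x)+\nabla\phi(x)^\top(x^+-x)$ and the multiplier of this subproblem, is
$(\eps,\eps^2/(G^2L))$-stationary. It can be computed from $x$ with $q$ queries. So
Theorem~\ref{th:lower}(i) with $\theta=1$ shows that every randomized algorithm needs
$\Omega(qN)$ queries to pass this test. The saving in Theorem~\ref{th:upper1} thus
depends on measuring the constraint residual separately, as \cite{HP} does.
\end{remark}

\section{Conclusion}

We have found the order of the number of constraint evaluations that randomized
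methods need for Problems \eqref{P1} and \eqref{P2}, including its dependence on all
constants in the assumptions. The first term is the cost of minimizing a Lagrangian
as a finite sum. The second is the cost of finding out which constraints have become
violated. The lower bound for the second term uses a nonsmooth function $h$ or hard
constraints, and constraints whose curvature is unevenly distributed at each point.
We do not claim that this term is sharp for smaller classes, such as the one in which
every $\nabla\phi_i$ is $(L/\sqrt q)$-Lipschitz. Whether the optimal bounds can be
reached without storing the Jacobian is a question for further work.

\appendix
\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

Let $\varsigma_1,\dots,\varsigma_q$ be independent uniform signs and
$\varphi=\sum_i\varsigma_i\hat\phi_i$. The left side of (A3) equals
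$\E_\varsigma\|\nabla\varphi(x)-\nabla\varphi(x')\|^2$. So it suffices to bound the
Lipschitz constant of $\nabla\varphi$ for each choice of signs. We have
$\varphi(x)=A(t(x))$ with $A=\pm f+\sum_k\pm c_k$. Below, $C$ denotes absolute
constants.

Each partial derivative of $A$ is bounded by $C$, so $\|\nabla A\|\le C\sqrt T$. Apart
from $K(\Lambda)$, the function $A$ is a sum of terms with $C$-Lipschitz gradients.
Each term involves at most two consecutive coordinates, and each coordinate occurs in
a bounded number of terms. This part therefore has a $C$-Lipschitz gradient.

The function $K(\Lambda)$ is $C^1$ and piecewise polynomial. Almost everywhere its
Hessian is $K'\nabla^2\Lambda+K''\nabla\Lambda\nabla\Lambda^\top$. Here
$\|\nabla^2\Lambda\|\le1$, $\|\nabla\Lambda\|^2\le2\Lambda$, $|K''|\le1/\ell$, and
$K''=0$ for $\Lambda>2\ell$. So this Hessian has norm at most $5$, and $\nabla A$ is
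$C$-Lipschitz.

Finally, the derivative of $x\mapsto t(x)$ is bounded by $C$ and is
$(C/R_0)$-Lipschitz. By the chain rule, $\nabla\varphi$ is Lipschitz with constant
$C+C\sqrt T/R_0$, and $R_0\ge\sqrt T$. \qed

\subsection{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

By conditioning on its random bits, we may assume that the algorithm is
deterministic. Let $Q\le(q-1)(T-1)/16$ be its budget.

Consider an \emph{ideal run}, which keeps a counter $j$ with initial value $1$. On a
query $(i,x)$, the counter first increases by one if $j<T$ and $i=i_j$. The answer is
then computed from \eqref{instance}, omitting the terms $c_k$ with $k\ge j$ and
replacing $t_k$ by $0$ for $k>j$. The run is stopped after $Q$ queries. Its history
depends only on $u_1,\dots,u_j$, on $i_1,\dots,i_{j-1}$, and on the failed
comparisons with $i_j$.

Call the ideal run \emph{bad} if some query point, or the output, satisfies
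$|t_k(x)|\ge1$ for some $k$ larger than the counter at the time that point is chosen.
Given the history, such a $u_k$ has its original distribution. Since
$\xi(\|x\|^2/R_0^2)\|x\|\le2R_0$, Hoeffding's inequality and a union bound give
\[
\mathbb P(\text{bad})\le2(Q+1)T\exp\big(-d/(8R_0^2)\big)\le1/12.
\]

If the ideal run is not bad, then it coincides with the real run. Indeed, let $j$ be
the counter just before a query. Near the query point, $|t_k|<1$ for all $k>j$. There
$c_k=0$ for $k>j$. Moreover $f$ does not depend on these $t_k$, because $\Psi$,
$\Phi$, $\sigma$ and $\Gamma(\cdot-11)$ are constant on $[-1,1]$. The remaining term
$c_j$ enters the real answer only if $i=i_j$, and in that case it enters the ideal
answer too.

It remains to bound the probability that the counter reaches $T$. Call a value $j<T$
\emph{short} if the counter reaches $j$ and leaves it within $(q-1)/8$ queries. When
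the counter reaches $j$, the index $i_j$ is still uniform given the history, and the
subsequent queries are determined until one of them has $i=i_j$. So $j$ is short with
probability at most $1/8$. If the counter reaches $T$ within $Q$ queries, then at
least $(T-1)/2$ values are short. By Markov's inequality this has probability at most
$1/4$.

If the run is not bad and the counter does not reach $T$, the output has
$|t_T(x)|<1$. The probability in the lemma is therefore at most $1/12+1/4=1/3$. \qed

\end{document}
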